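# Weak Local Minima over an Infinite Time Horizon and an Excess Condition at Infinity

Claude

*Autonomous unpublished manuscript*

**Preface**

On a bounded time interval, a normal extremal with coercive second variation is a weak local minimum. Over an infinite horizon this is false when closeness is measured in the $L_\infty$-norm of the control or, equivalently for uniformly bounded trajectories, in the weighted neighbourhoods of Tauchnitz [15]. This paper identifies the missing condition. It concerns the orbits along which the system can leave the extremal at a late time under the unchanged control, and it prescribes the sign of an excess integral along them.

We assume twice differentiable data, a compact convex invariant set of states, and a nonincreasing density with an asymptotic discount rate $\varrho$. We also assume that a linear feedback, compatible with the convex control set, brings the growth rate of the linearization below $\varrho/2$.

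For every $\varrho>0$ the new condition is necessary. Its strict form, together with the first order conditions and a coercive second variation, is equivalent to a weak local minimum with quadratic growth.

For $\varrho=0$, which includes Weibull densities with shape parameter below one, invariant measures take the place of the orbits. In this case we treat autonomous problems and processes converging to a steady state with interior control, and the necessity part uses a controllability assumption.

## 1 Weak local minimum over an infinite time horizon

Models of growth and of natural resources often have several steady states and a Pontryagin function that is not concave. An extremal then need not be optimal. The first question to ask about it is whether a uniformly small change of policy can improve it.

Necessary conditions for weak local extrema over an infinite horizon were obtained by functional analytic methods by Brodskii [6], Pickenhain [13] and Tauchnitz [15]. Two notions of a local minimum appear in [15]. The sufficient conditions there are of Mangasarian type and compare trajectories inside a tube of constant width. The necessary conditions are derived in a weighted space, whose neighbourhoods expand with time. A minimum in the second sense is a minimum in the first. It is left open what has to be added to pass from the first to the second.

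Blot and Hayek studied second order necessary conditions and conjugate points [4], and sufficient conditions based on fields of extremals [5]. Sorger [14] gave local optimality conditions for steady states without concavity. Casas and Kunisch [7] recently obtained second order conditions for discounted parabolic problems, with a discount rate above a threshold determined by the nonlinearity. We know of no earlier condition of the kind introduced here.

The mechanism is simple. Suppose that the extremal is unstable at rate $\lambda$ when its control is kept fixed. A push of size $\varepsilon$ costs about $\varepsilon^2$. It carries the state away after a time of about $\lambda^{-1}\ln(1/\varepsilon)$, and what follows changes the objective by about $\varepsilon^{\varrho/\lambda}$. For $\varrho<2\lambda$ the second effect dominates, and the second variation cannot see it.

Theorem 3.1 shows, under the assumptions of Section 2, that for $\varrho>0$ this is the only further obstruction to quadratic growth. The extremal may be nonstationary or chaotic, and no hyperbolicity or Lyapunov regularity is needed. Theorem 3.7 shows that twice the Bohl exponent is the threshold at which the obstruction appears. Theorem 4.1 treats subexponential discounting near a steady state, where small controls can also produce a slow drift.

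The adjoint is given by the Cauchy formula of Aseev, Kryazhimskii and Veliov [2, 3], applied after a feedback transformation. We claim no novelty for this first order part. Testing a problem against its limits at infinity is an idea from concentration-compactness (Lions [11]), and we use Artstein's limiting equations [1] for it. Section 4 draws on Conley's chains [9], on their relation to small controls [8], and on the approximation of measures by closed curves as in Mañé [12].

## 2 The statement of the problem

We consider the problem

$$J(x(\cdot),u(\cdot))=\int_0^\infty\omega(t)f(t,x(t),u(t))\,dt\to\inf,\tag{2.1}$$
$$\dot x(t)=\varphi(t,x(t),u(t)),\qquad x(0)=x_0\in\mathbb R^n,\tag{2.2}$$
$$u(t)\in U\subseteq\mathbb R^m,\qquad U\text{ nonempty and convex}.\tag{2.3}$$

A process is admissible if it satisfies (2.2) and (2.3) with $u\in L_\infty$ and finite $J$. We fix an admissible process $(x_*,u_*)$ with value $J_*$. The argument $[t]$ denotes evaluation along it, and $A(t)=\varphi_x[t]$, $B(t)=\varphi_u[t]$. For any other process we write

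$$y=x-x_*,\qquad v=u-u_*,\qquad N(S,T)=\int_S^T\omega\,(|y|^2+|v|^2)\,dt,\qquad \Gamma(t)=\omega(t)|y(t)|^2,$$

with $\Gamma(0)=0$. We also put $\|w\|_\omega^2=\int_0^\infty\omega|w|^2dt$ and $\Omega(t)=\int_t^\infty\omega\,ds$. Constants $C$ do not depend on the times or on the comparison process.

The following assumptions hold throughout, with some $\gamma>0$.

**(A₀)** The density $\omega\in L_1(\mathbb R_+)$ is positive, continuous and nonincreasing on $(0,\infty)$. There is $\varrho\in[0,\infty)$ such that $\omega(t+s)/\omega(t)\to e^{-\varrho s}$ as $t\to\infty$, for every $s$.

**(A₁)** A compact convex set $X$ contains the $\gamma$-ball around $x_*(t)$ for every $t$. Trajectories that start in $X$, at any time, remain in $X$ under controls with $|v|\le\gamma$. The maps $f,\varphi$ are measurable in $t$ and twice continuously differentiable in $(x,u)$ near the set $\{x\in X,\ |u-u_*(t)|\le\gamma\}$. On this set they and their derivatives up to order two are bounded, and they are continuous in $(x,u)$ uniformly in $(t,x,u)$.

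**(A₂)** There is a bounded measurable matrix function $K(t)$ such that the transition matrix $\Phi$ of $A_K=A+BK$ satisfies

$$\|\Phi(t,s)\|\le Me^{b(t-s)}\quad(t\ge s\ge0)\qquad\text{with }2b<\varrho .$$

Moreover, $u+K(t)y\in U$ whenever $u\in U$, $|u-u_*(t)|\le\gamma$ and $|y|\le\gamma$.

By monotonicity, the convergence in (A₀) is locally uniform in $s$. The Weibull density $t^{k-1}e^{-t^k}$ with $0<k<1$ satisfies (A₀) with $\varrho=0$.

Assumption (A₂) does not ask for a large discount rate. It holds for every $\varrho\ge0$ if $u_*$ keeps a positive distance from the boundary of $U$ and $(A,B)$ is uniformly exponentially stabilizable by a bounded feedback. For box constraints it suffices to stabilize with the components that keep away from their bounds.

We call $(x_*,u_*)$ a **weak local minimum** if there is $\varepsilon>0$ such that $J(x,u)\ge J_*$ for all admissible processes with $\|v\|_{L_\infty}\le\varepsilon$. The minimum has **quadratic growth** if, for some $\varepsilon,c>0$, these processes satisfy

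$$J(x,u)\ge J_*+c\,N(0,\infty).\tag{2.4}$$

For $\|v\|_{L_\infty}\le\gamma$, Gronwall's inequality gives

$$|y(t)|\le\min\{Ce^{Ct}\|v\|_{L_\infty},\ \operatorname{diam}X\}.\tag{2.5}$$

Adding the requirement $\sup_t\nu(t)|y(t)|\le\varepsilon$ with $\nu(t)=e^{-at}$ therefore does not change the definition. Our notion is the $\nu$-local notion of [15, Section 2], for all $a>0$ at once.

## 3 A weak optimality principle with a condition at infinity

### 3.1 Necessary and sufficient optimality conditions

**The first order conditions.** Let $H(t,x,u,p)=\langle p,\varphi(t,x,u)\rangle-\omega(t)f(t,x,u)$, and define

$$p(t)=-\int_t^\infty\omega(s)\,\Phi(s,t)^T\big(f_x[s]+K(s)^Tf_u[s]\big)\,ds.\tag{3.1}$$

Lemma A.1(a) and differentiation give

$$|p(t)|\le C\omega(t),\qquad \dot p(t)=-H_x[t]-K(t)^TH_u[t].\tag{3.2}$$

We call $(x_*,u_*)$ an **extremal** if, for almost all $t$,

$$\dot p(t)=-H_x[t],\qquad \langle H_u[t],u-u_*(t)\rangle\le0\quad\text{for all }u\in U.\tag{3.3}$$

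The inequality in (3.3), applied to $u=u_*(t)\pm K(t)y$, gives $K^TH_u=0$. By variation of constants, every solution of (3.3) with $|p|\le C\omega$ therefore equals (3.1). This bound contains the natural transversality condition $p(t)\to0$.

**The excess function.** Put

$$\mathcal E(t,x,u)=H[t]-H(t,x,u,p(t))-\langle\dot p(t),x-x_*(t)\rangle .$$

On the set in (A₁), $\mathcal E/\omega$ is bounded and Lipschitz in $(x,u)$. For an admissible process with $|v|\le\gamma$, integration by parts yields

$$J(x,u)-J_*=\int_0^\infty\mathcal E(t,x(t),u(t))\,dt.\tag{3.4}$$

Let $H''[t](y,v)$ be the Hessian quadratic form of $H$ in $(x,u)$. By (3.2) and Taylor's formula,

$$\mathcal E=-\langle H_u[t],v-Ky\rangle-\tfrac12H''[t](y,v)+\omega\cdot o(|y|^2+|v|^2),\tag{3.5}$$

uniformly in $t$. On the whole set in (A₁), the last two terms together are bounded by $C\omega(|y|^2+|v|^2)$.

**The second variation.** For bounded $w$, let $z$ solve $\dot z=A_Kz+Bw$ with $z(0)=0$, and put

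$$Q(w)=-\int_0^\infty\Big(\langle H_u[t],w\rangle+\tfrac12H''[t](z,w+Kz)\Big)dt.$$

With $W_\delta=\{w:\ \|w\|_{L_\infty}\le\delta,\ u_*+w\in U\}$ and $\inf\emptyset=\infty$, let

$$\sigma=\lim_{\delta\to0}\ \inf_{0\ne w\in W_\delta}\frac{Q(w)}{\|w\|_\omega^2}.$$

For an extremal whose control keeps a positive distance from the boundary of $U$, the conditions $\sigma\ge0$ and $\sigma>0$ are the usual nonnegativity and coercivity of the second variation in the weighted $L_2$-space.

**Escape orbits.** Let $\varrho>0$ and put $e(t,x)=\mathcal E(t,x,u_*(t))/\omega(t)$. A **limit system** is a triple $(\hat x,\hat\varphi,\hat e)$ such that, for some sequence $T_k\to\infty$ and every $x\in X$,

$$x_*(T_k+\cdot)\to\hat x,\qquad \varphi\big(T_k+\cdot,x,u_*(T_k+\cdot)\big)\rightharpoonup\hat\varphi(\cdot,x),\qquad e(T_k+\cdot,x)\rightharpoonup\hat e(\cdot,x).$$

The first limit is locally uniform on $\mathbb R$. The other two are weak\* limits in $L_\infty$ on bounded intervals. By Lemma A.2, every sequence $T_k\to\infty$ has a subsequence that defines a limit system.

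An **escape orbit** is a function $\xi:\mathbb R\to X$ with $\xi\neq\hat x$ that satisfies, for some limit system,

$$\dot\xi(s)=\hat\varphi(s,\xi(s)),\qquad \int_{-\infty}^\infty e^{-\varrho s}|\xi(s)-\hat x(s)|^2ds<\infty .$$

The function $\hat x$ solves the same Lipschitz equation. Hence the last integrand never vanishes and has an integrable derivative, so that

$$a_S:=e^{\varrho S/2}|\xi(-S)-\hat x(-S)|\to0\qquad(S\to\infty).\tag{3.6}$$

For an extremal, (3.5) gives $|\hat e(s,x)|\le C|x-\hat x(s)|^2$. The **excess at infinity**

$$E(\xi)=\int_{-\infty}^{\infty}e^{-\varrho s}\,\hat e(s,\xi(s))\,ds$$

then converges absolutely.

**Theorem 3.1.** *Let (A₀)–(A₂) hold with $\varrho>0$.*

*(a) If $(x_*,u_*)$ is a weak local minimum, then it is an extremal, $\sigma\ge0$, and $E(\xi)\ge0$ for every escape orbit $\xi$.*

*(b) The process $(x_*,u_*)$ is a weak local minimum with quadratic growth if and only if it is an extremal, $\sigma>0$, and $E(\xi)>0$ for every escape orbit $\xi$.*

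**Remark 3.2.** For an extremal, concavity of $H$ in $x$ on $X$ implies $e\ge0$ pointwise. The theorem shows which part of this concavity is necessary: an integrated form of it along the escape orbits. In (b) no uniform lower bound for $E$ is assumed. □

**Remark 3.3.** Suppose that $f$ and $\varphi$ do not depend on $t$, and that the extremal converges to $(\bar x,\bar u)$. By Lemma A.3, $p/\omega$ converges to a vector $\bar q$, and $\mathcal E/\omega$ converges uniformly to

$$\ell(x,u)=f(x,u)-f(\bar x,\bar u)-\langle\bar q,\varphi(x,u)-\varrho(x-\bar x)\rangle.\tag{3.7}$$

There is then a single limit system, and

$$\dot\xi=\varphi(\xi,\bar u),\qquad E(\xi)=\int_{-\infty}^\infty e^{-\varrho s}\ell(\xi(s),\bar u)\,ds .$$

If $\varphi_x(\bar x,\bar u)$ has no eigenvalue with real part $\varrho/2$, the escape orbits are the nonconstant orbits in the strong unstable manifold of the eigenvalues with real part above $\varrho/2$. □

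**Example 3.4.** For $\alpha>0$ consider

$$\int_0^\infty e^{-\varrho t}(u^2+x^2-\alpha x^4)\,dt\to\inf,\qquad \dot x=x-x^3+u,\quad x(0)=0,\quad u\in\mathbb R.$$

The zero process satisfies the assumptions with $X=[-2,2]$ and $K=-2$. It is an extremal with $p=0$ and $\sigma>0$. The function $H$ is concave near the origin. So, for all $\alpha$ and $\varrho$, the process is optimal in a tube of constant width.

For $\varrho\ge2$ there are no escape orbits. For $0<\varrho<2$ they are the translates of $\xi(s)=\pm(1+e^{-2s})^{-1/2}$. The substitution $\tau=\xi^2$ gives

$$E(\xi)=\frac12\int_0^1\tau^{-\varrho/2}(1-\tau)^{\varrho/2-1}(1-\alpha\tau)\,d\tau=\frac{\pi}{2\sin(\pi\varrho/2)}\Big(1-\alpha\,\frac{2-\varrho}{2}\Big).$$

Thus the zero process is a weak local minimum with quadratic growth exactly when $\alpha(2-\varrho)<2$. It is not a weak local minimum when $\alpha(2-\varrho)>2$. The orbits that decide this do not satisfy the first order conditions, so they do not appear in the phase portrait of the state-adjoint system. □

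### 3.2 The proof of the necessary conditions

The two lemmas below and Steps 1 and 2 are valid for every $\varrho\ge0$. The numbers $b_1,\kappa,r_0$ come from Lemma A.1.

**Lemma 3.5.** *Let $(x_*,u_*)$ be a weak local minimum with radius $\varepsilon\le\gamma$. There are $\delta_\varepsilon,C_\varepsilon>0$ such that every solution of (2.2), (2.3) on an interval $[0,T]$, with $|v|\le\varepsilon$ and $|y(T)|\le\delta_\varepsilon$, satisfies*

$$\int_0^T\mathcal E\,dt+C_\varepsilon\Gamma(T)\ge0.$$

**Proof.** Choose $r\in(0,r_0]$ with $r\|K\|_{L_\infty}\le\varepsilon$, and put $\delta_\varepsilon=r/(2M)$. Continue the process with $v=Ky$ until the first time $T'\le\infty$ at which $|y|=r$, and with $v=0$ afterwards. The result is admissible and has $|v|\le\varepsilon$.

On $[T,T']$, (3.5) and Lemma A.1(a), (c) give

$$|\mathcal E|\le C\Gamma(t),\qquad \Gamma(t)\le Ce^{-2\kappa(t-T)}\Gamma(T).$$

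If $\varrho=0$, then $b_1<0$. Hence $|y|\le r/2$ and $T'=\infty$. If $\varrho>0$ and $T'<\infty$, then

$$\int_{T'}^\infty|\mathcal E|\,dt\le C\Omega(T')\le Cr^{-2}\Gamma(T')\le Cr^{-2}\Gamma(T).$$

In both cases the claim follows from (3.4). ■

**Lemma 3.6.** *For every $\theta>0$ there are $\delta,C_\theta>0$ with the following property. Let a solution of (2.2) satisfy $|y|,|v|\le\delta$ on a bounded interval $[S,T]$. Put $w=v-Ky$ on $[S,T]$ and $w=0$ elsewhere. Then*

$$N(S,T)\le C\big(\|w\|_\omega^2+\Gamma(S)\big),\tag{3.8}$$
$$\Big|\int_S^T\mathcal E\,dt-Q(w)\Big|\le\theta N(S,T)+C_\theta\Gamma(S)+C\Gamma(T),\tag{3.9}$$

*where $C$ does not depend on $\theta$.*

**Proof.** Write $N=N(S,T)$. On $[S,T]$ we have $\dot y=A_Ky+Bw+h$ with $|h|\le C\delta(|y|+|v|)$. The function $z$ in the definition of $Q(w)$ vanishes on $[0,S]$. Lemma A.1(b) gives $\|z\|_\omega\le C\|w\|_\omega$ and, for $d=y-z$,

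$$D:=\int_S^T\omega|d|^2dt+\omega(T)|d(T)|^2\le C\big(\Gamma(S)+\delta^2N\big).$$

Since $N\le C(\|w\|_\omega^2+D)$, we obtain (3.8) for small $\delta$.

Next, $(y,v)-(z,w+Kz)=(d,Kd)$ on $[S,T]$. By (3.5), the integral $\int_S^T\mathcal E\,dt$ differs from the part of $Q(w)$ over $[S,T]$ by at most $o(1)N+C(\sqrt{ND}+D)$, where $o(1)$ refers to $\delta\to0$. The part of $Q(w)$ over $[T,\infty)$ is bounded by $C\omega(T)|z(T)|^2\le C(\Gamma(T)+D)$. Inserting the bound for $D$ and using Young's inequality gives (3.9). ■

Now let $(x_*,u_*)$ be a weak local minimum with radius $\varepsilon\le\gamma$.

**Step 1: the process is an extremal.** Let $w$ be bounded and supported in $[0,T]$, with $u_*+w\in U$. For small $\lambda>0$, the law $v=\lambda w+Ky$ respects (2.3) on $[0,T]$ by (A₂), and it gives $|y|+|v|=O(\lambda)$ there. Lemma 3.5 and (3.5) imply

$$-\lambda\int_0^T\langle H_u,w\rangle\,dt+O(\lambda^2)\ge0.$$

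Take $w=u-u_*(t)$ on an arbitrary bounded measurable set and $w=0$ elsewhere, with $u$ in a countable dense subset of $U$. This gives the inequality in (3.3). Hence $K^TH_u=0$, and (3.2) becomes the adjoint equation.

**Step 2: $\sigma\ge0$.** Fix $\theta,L,R>0$. First let $w\in W_{\delta'}$ be supported in $[S,S+L]$, and put $T=S+L+R$. Use $v=w+Ky$ on $[0,T]$, so that $y=0$ on $[0,S]$. If $\delta'$ is small, depending on $\theta,L,R$ but not on $S$, Gronwall's inequality shows that both lemmas apply. Lemma A.1 and (3.8) give

$$\Gamma(T)\le Ce^{-2\kappa R}\,\Gamma(S+L)\le Ce^{-2\kappa R}N(S,T)\le Ce^{-2\kappa R}\|w\|_\omega^2 .$$

Lemma 3.5 and (3.9) therefore yield

$$Q(w)\ge-C\big(\theta+(1+C_\varepsilon)e^{-2\kappa R}\big)\|w\|_\omega^2.\tag{3.10}$$

Now let $w\in W_{\delta'}$ be arbitrary. Substituting $z(t)=\int_0^t\Phi(t,s)B(s)w(s)\,ds$ writes $Q(w)$ as the sum of two terms. The first is the integral of a function of $(t,w(t))$ that vanishes where $w(t)=0$. The second is $\iint\langle w(t),k(t,s)w(s)\rangle\,ds\,dt$, where Lemma A.1(a) gives

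$$\|k(t,s)\|\le C\sqrt{\omega(t)\omega(s)}\,e^{-\kappa|t-s|}.$$

Cut $w$ into pieces $w_j\in W_{\delta'}$ at the points $\tau+L\mathbb Z$. Two times $t,s$ are separated by a cut for a fraction at most $|t-s|/L$ of the shifts $\tau\in[0,L)$. Hence, for some $\tau$,

$$\Big|Q(w)-\sum_jQ(w_j)\Big|\le\frac CL\|w\|_\omega^2 .$$

Summing (3.10) over the pieces gives $\sigma\ge-C\big(\theta+(1+C_\varepsilon)e^{-2\kappa R}+1/L\big)$. Since $\theta,L,R$ are arbitrary, $\sigma\ge0$.

**Step 3: $E(\xi)\ge0$.** Let $\xi$ be an escape orbit of the limit system defined by $T_k$. Take $r$ as in the proof of Lemma 3.5, and choose $S_0\ge0$ with $|\xi-\hat x|\le r/2$ on $(-\infty,-S_0]$. Let $S>S_0$ be so large that $2Ma_S<r$.

Let $\xi_k$ be the trajectory of the control $u_*$ that starts at $\xi(-S)$ at time $T_k-S$. By Lemma A.2 and uniqueness for the limit equation, $\xi_k(T_k+\cdot)\to\xi$ locally uniformly on $[-S,\infty)$, and

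$$\frac1{\omega(T_k)}\int_{T_k-S}^\infty\mathcal E(t,\xi_k,u_*)\,dt\to\int_{-S}^\infty e^{-\varrho s}\hat e(s,\xi(s))\,ds.\tag{3.11}$$

For large $k$ we have $|\xi_k-x_*|\le r$ on $I_k=[T_k-S,T_k-S_0]$.

Define a process starting at $x_0$ by $u_k=u_*+K(x_k-\xi_k)$ on $I_k$ and $u_k=u_*$ elsewhere. Put $d=x_k-\xi_k$. For large $k$ we have $|d(T_k-S)|\le2e^{-\varrho S/2}a_S$. As long as $|d|\le r$, Lemma A.1(c) gives

$$e^{-\varrho s/2}|d(T_k+s)|\le2Ma_S\,e^{-(\varrho/2-b_1)(s+S)},\qquad-S\le s\le-S_0.\tag{3.12}$$

This estimate implies $|d|\le2Ma_S<r$, so it holds on all of $I_k$. The process is therefore admissible, and $\|u_k-u_*\|_{L_\infty}\le\varepsilon$.

Let $\Delta=|\mathcal E(t,x_k,u_k)-\mathcal E(t,\xi_k,u_*)|$. The gradient of $\mathcal E$ at $(x_*,u_*)$ is $(0,-H_u)$, and $K^TH_u=0$. Hence $\Delta\le C\omega(|\xi_k-x_*|+|d|)|d|$ on $I_k$. After $I_k$ we use $\Delta\le C\omega|d|$ and Gronwall's inequality. With (3.6) and (3.12) we obtain

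$$\limsup_{k\to\infty}\frac1{\omega(T_k)}\int_{T_k-S}^\infty\Delta\,dt\le Ca_S+C\int_{-S_0}^\infty e^{-\varrho s}\min\{a_Se^{C(s+S_0)},1\}\,ds,$$

with $C$ independent of $S$. The right side tends to zero as $S\to\infty$. Since $J(x_k,u_k)\ge J_*$, (3.4) and (3.11) give $E(\xi)\ge0$. This proves Theorem 3.1(a).

**Step 4: the strict inequalities.** If (2.4) holds, then $(x_*,u_*)$ is a weak local minimum for the integrand

$$f-c\big(|x-x_*(t)|^2+|u-u_*(t)|^2\big).$$

This change preserves the assumptions, the adjoint and the escape orbits. It lowers $Q(w)$ by $c(\|z\|_\omega^2+\|w+Kz\|_\omega^2)\ge c'\|w\|_\omega^2$, with $c'>0$. It lowers $E(\xi)$ by $c\int e^{-\varrho s}|\xi-\hat x|^2ds>0$. Steps 2 and 3, applied to the new integrand, give $\sigma>0$ and $E(\xi)>0$. The argument for $\sigma>0$ also applies when $\varrho=0$. ■

### 3.3 The proof of the sufficient conditions

Let $(x_*,u_*)$ be an extremal with $\sigma>0$. For an admissible process, the function $w$ of Lemma 3.6 belongs to $W_{C\delta}$, because $u_*+w=u-Ky\in U$ by (A₂). Combine (3.8) and (3.9) with a small $\theta$. This gives $c_0,\delta_0>0$ such that

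$$\int_S^T\mathcal E\,dt\ge c_0N(S,T)-C\big(\Gamma(S)+\Gamma(T)\big)\qquad\text{if }|y|,|v|\le\delta_0\text{ on }[S,T].\tag{3.13}$$

The inequality holds for every $\varrho\ge0$. It extends to $T=\infty$ with $\Gamma(\infty)=0$.

Suppose that quadratic growth fails. Then there are admissible processes $(x_k,u_k)$ with

$$\|v_k\|_{L_\infty}\le\frac1k,\qquad\int_0^\infty\mathcal E_k\,dt<\frac1kN_k,\tag{3.14}$$

where $\mathcal E_k=\mathcal E(t,x_k,u_k)$ and $N_k=N_k(0,\infty)>0$. By (3.13), for large $k$ there is a first time $T_k$ with $|y_k(T_k)|=\delta_0$. By (2.5), $T_k\to\infty$.

Now let $\varrho>0$. Along a subsequence, $T_k$ defines a limit system, and $x_k(T_k+\cdot)$ converges locally uniformly to a solution $\xi:\mathbb R\to X$ of it. This solution satisfies $|\xi(0)-\hat x(0)|=\delta_0$.

The parts of $N_k$ and of $\int|\mathcal E_k|\,dt$ over $[T_k,\infty)$ are at most $C\Omega(T_k)\le C\omega(T_k)$. Therefore (3.13) on $[0,T_k]$ and (3.14) give $c_0N_k\le N_k/k+C\omega(T_k)$. Thus

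$$N_k\le C\omega(T_k).$$

By Fatou's lemma, $\xi$ is an escape orbit.

Finally, apply (3.13) on $[0,T_k-S]$ with $S>0$ fixed:

$$\frac Ck\ge\frac1{\omega(T_k)}\int_0^\infty\mathcal E_k\,dt\ge\frac1{\omega(T_k)}\Big(\int_{T_k-S}^\infty\mathcal E_k\,dt-C\Gamma_k(T_k-S)\Big).$$

As $k\to\infty$, Lemma A.2 gives $\int_{-S}^\infty e^{-\varrho s}\hat e(s,\xi(s))\,ds\le Ca_S^2$. Letting $S\to\infty$ yields $E(\xi)\le0$, contrary to the hypothesis. This completes the proof of Theorem 3.1. ■

### 3.4 On the existence of escape orbits

Let $Y(t,s)$ be the transition matrix of $A$, without feedback. Its upper Bohl exponent $\beta$ is the infimum of the numbers $\beta_1$ for which $\sup_{t\ge s\ge0}e^{-\beta_1(t-s)}\|Y(t,s)\|<\infty$.

**Theorem 3.7.** *Let (A₀)–(A₂) hold with $\varrho>0$, and let $(x_*,u_*)$ be an extremal.*

*(a) If $\varrho>2\beta$, there is no escape orbit. Hence $\sigma>0$ is sufficient for a weak local minimum.*

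*(b) If $\varrho<2\beta$, there is an escape orbit. Moreover, there is a smooth function $\chi$, vanishing near $0$, such that $(x_*,u_*)$ is not a weak local minimum for the integrand $f-\chi(x-x_*(t))$.*

In case (b), no test that uses only the data in arbitrarily thin tubes around the extremal can certify a weak local minimum.

**Proof.** (a) Here (A₂) holds with $K=0$. Suppose that $\xi$ is an escape orbit, and take $S_0$ and $\xi_k$ as in Step 3, with $r=r_0$. Apply Lemma A.1(c) to $\xi_k-x_*$ and let $k\to\infty$. This gives

$$|\xi(-S_0)-\hat x(-S_0)|\le Me^{b_1(S-S_0)}e^{-\varrho S/2}a_S .$$

The right side tends to zero as $S\to\infty$. So $\xi=\hat x$, a contradiction.

(b) We use the familiar passage from linear to nonlinear instability (cf. Guo and Strauss [10]). Choose $a$ and $\beta_1$ with $\varrho/2<a<\beta<\beta_1<2a$. Since $a<\beta$, there are intervals $[s_k,t_k]$ and nonzero solutions $z_k$ of $\dot z=Az$ along which $e^{-at}|z_k(t)|$ grows by a factor of at least $k$. Let $T_k$ maximize this function on $[s_k,t_k]$, and normalize $|z_k(T_k)|=1$. Then $|z_k(t)|\le e^{a(t-T_k)}$ on $[s_k,T_k]$. Since $A$ is bounded, $T_k-s_k\to\infty$.

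Let $\xi_k$ be the trajectory of $u_*$ with $\xi_k(s_k)=x_*(s_k)+\lambda z_k(s_k)$. As long as $t\le T_k$ and $|\xi_k-x_*|\le2\lambda e^{a(t-T_k)}$, variation of constants gives

$$|\xi_k(t)-x_*(t)-\lambda z_k(t)|\le C\lambda^2\int_{s_k}^te^{\beta_1(t-s)}e^{2a(s-T_k)}ds\le C'\lambda^2e^{2a(t-T_k)}.$$

Fix $\lambda\in(0,\gamma/2]$ with $C'\lambda\le1/2$. The assumed bound then persists up to $T_k$, and $|\xi_k(T_k)-x_*(T_k)|\ge\lambda/2$. A subsequence of $\xi_k(T_k+\cdot)$ converges to a solution $\xi\ne\hat x$ of a limit system, with $|\xi(s)-\hat x(s)|\le2\lambda e^{as}$ for $s\le0$. Since $2a>\varrho$, this is an escape orbit.

Take a smooth $\chi_1\ge0$ that vanishes for $|y|\le\lambda/4$ and is positive for $|y|\ge\lambda/2$. The choice $\chi=\Lambda\chi_1$ leaves $p$ unchanged and lowers $E(\xi)$ by $\Lambda\int e^{-\varrho s}\chi_1(\xi-\hat x)\,ds$. For large $\Lambda$, Theorem 3.1(a) is violated. ■

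## 4 The problem with subexponential discounting

For $\varrho=0$ the remaining weight $\Omega(t)$ is much larger than $\omega(t)$. Small controls then have time to join many orbits together, and the condition at infinity takes a different form. In this section we assume in addition:

**(A₃)** We have $\varrho=0$. The maps $f,\varphi$ do not depend on $t$, and $(x_*(t),u_*(t))\to(\bar x,\bar u)$ with $\bar u\in\operatorname{int}U$.

Let $\psi_s$, $s\ge0$, be the semiflow of $\dot x=\varphi(x,\bar u)$ on $X$. It fixes $\bar x$. A $\theta$-chain is a finite sequence $a^0,\dots,a^l$ in $X$, with $l\ge1$ and $|\psi_1(a^i)-a^{i+1}|\le\theta$. Let $\mathcal R_\theta$ be the set of endpoints of $\theta$-chains that start at $\bar x$, and put $\mathcal R=\bigcap_{\theta>0}\mathcal R_\theta$. Since $\overline{\mathcal R_\theta}\subseteq\mathcal R_{2\theta}$, the set $\mathcal R$ is compact, and every neighbourhood of it contains some $\mathcal R_\theta$.

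Let $\mathscr M$ be the set of nonnegative Borel measures $\mu$ on $X\setminus\{\bar x\}$ that are concentrated on $\mathcal R$, are invariant under every $\psi_s$, and satisfy

$$0<\int|x-\bar x|^2d\mu<\infty.$$

These measures may have infinite mass near $\bar x$. For an extremal, the function $\ell$ in (3.7) vanishes at $(\bar x,\bar u)$ together with its gradient, by Lemma A.3. We can therefore define

$$E(\mu)=\int\ell(x,\bar u)\,d\mu(x).$$

If $\mu$ is finite, invariance gives $\int\varphi(x,\bar u)\,d\mu=0$, so $E(\mu)=\int\big(f(x,\bar u)-f(\bar x,\bar u)\big)d\mu$. Infinite measures arise, for instance, from orbits homoclinic to a hyperbolic point $\bar x$.

For necessity we use the following condition.

**(C)** For every $a\in\mathcal R$, the system $\dot z=\varphi_x(\psi_sa,\bar u)z+\varphi_u(\psi_sa,\bar u)v$ is controllable on $[0,1]$.

**Theorem 4.1.** *Let (A₀)–(A₃) hold.*

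*(a) If (C) holds and $(x_*,u_*)$ is a weak local minimum, then it is an extremal, $\sigma\ge0$, and $E(\mu)\ge0$ for all $\mu\in\mathscr M$.*

*(b) If $(x_*,u_*)$ is an extremal, $\sigma>0$, and $E(\mu)>0$ for all $\mu\in\mathscr M$, then it is a weak local minimum with quadratic growth. Under (C) the converse holds.*

**Example 4.2.** For $x,u\in\mathbb R^2$ and $\alpha>0$ consider

$$\int_0^\infty\omega(t)\big(|u|^2+|x|^2-\alpha|x|^4\big)dt\to\inf,$$
$$\dot x=(-x_2,x_1)^T-\max\{|x|^2-1,0\}^3\,x+u,\qquad x(0)=0.$$

Let $X$ be the disc of radius $2$ and let $K=-I$. The zero process is an extremal with $p=0$, $\sigma>0$ and $\beta=0$. By Theorem 3.7 it is a weak local minimum for every $\alpha$ and every exponential discount rate, however small.

Now let $\omega$ be a Weibull density with shape parameter below one. The set $\mathcal R$ is the closed unit disc. Every circle in it around the origin carries an invariant measure, and

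$$E(\mu)=\int|x|^2(1-\alpha|x|^2)\,d\mu .$$

So quadratic growth holds exactly when $\alpha<1$. For $\alpha>1$ the zero process is not a weak local minimum, although the origin is Lyapunov stable. □

### 4.1 The proof of the necessary conditions

The assertions about (3.3) and $\sigma$ were proved in Section 3.2. Suppose that (2.4) holds with some $c\ge0$ and a radius $\varepsilon\le\gamma$, so small that $U$ contains the $\varepsilon$-ball around $\bar u$. Put $\ell_c=\ell-c|x-\bar x|^2$. It suffices to show that $\int\ell_c(x,\bar u)\,d\mu\ge0$ for all $\mu\in\mathscr M$. Assume that this integral is negative for some $\mu$.

**Steering.** The time-one endpoint map is continuously differentiable in the initial point and the control. By (C), its derivative in the control is onto at $(a,\bar u)$ for $a\in\mathcal R$. The implicit function theorem and compactness give a neighbourhood $V$ of $\mathcal R$ in $X$ and a number $\theta_1>0$ with the following property. Every $a\in V$ can be steered in unit time to every $a'$ with $|a'-\psi_1a|\le\theta_1$, by a control satisfying

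$$\|u-\bar u\|_{L_\infty}\le C|a'-\psi_1a|.\tag{4.1}$$

**A periodic process of negative cost.** Put $G(x)=\int_0^1\ell_c(\psi_sx,\bar u)\,ds$. Then $|G(x)|\le C|x-\bar x|^2$, and invariance gives $\int G\,d\mu<0$. Choose $L\ge1$ such that

$$L^{-1}|x-x'|\le|\psi_1x-\psi_1x'|\le L|x-x'|\qquad\text{on }X.$$

Let $0<\theta\le r$ be small. Put $X_0=\{x\in X:|x-\bar x|<r\}$ and $a_0=\bar x$. Divide $\mathcal R\setminus X_0$ into finitely many nonempty Borel sets $X_i$, $i\ge1$, of diameter at most $\theta$, and choose $a_i\in X_i$. For $(i,j)\ne(0,0)$ let

$$X_{ij}=X_i\cap\psi_1^{-1}(X_j),\qquad\mu_{ij}=\mu(X_{ij})<\infty,$$

and put $\mu_{00}=0$. Invariance gives $\sum_j\mu_{ij}=\mu(X_i)=\sum_j\mu_{ji}$ for $i\ge1$. Summing these equations gives the same balance at $i=0$. Thus $(\mu_{ij})$ is a circulation on a finite directed graph.

For each edge with $\mu_{ij}>0$, steer $a_i$ to $a_j$ according to (4.1). Let $c_{ij}$ be the integral of $\ell_c$ along this arc. There are two kinds of edges.

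- If $i,j\ge1$, then $|a_j-\psi_1a_i|\le C\theta$. Hence $|c_{ij}-G(x)|\le C\theta$ for $x\in X_{ij}$.
- If $i=0$ or $j=0$, the arc and its control stay within $Cr$ of $(\bar x,\bar u)$, so $|c_{ij}|\le Cr^2$. Moreover, $r/L\le|x-\bar x|\le Lr$ on $X_{ij}$.

It follows that

$$\Big|\sum\mu_{ij}c_{ij}-\int G\,d\mu\Big|\le C\theta\,\mu(X\setminus X_0)+C\int_{|x-\bar x|\le Lr}|x-\bar x|^2d\mu .$$

Choose first $r$ and then $\theta$ so small that $\sum\mu_{ij}c_{ij}<0$ and all the controls lie within $\varepsilon/2$ of $\bar u$.

A circulation is a nonnegative combination of directed cycles, so some cycle has negative cost. This cycle defines a periodic process through a point of $\mathcal R$. The term $\langle\bar q,\varphi\rangle$ has mean zero along it. Hence $f(x,u)-f(\bar x,\bar u)-c|x-\bar x|^2$ has a negative mean $-\eta$ along the periodic process.

**The comparison process.** Fix a chain from $\bar x$ to that point of $\mathcal R$. We take it so fine that it lies in $V$ and is realized, through (4.1), by controls within $\varepsilon/2$ of $\bar u$. Follow $(x_*,u_*)$ until time $T$, steer to $\bar x$ in unit time, run through the chain, and then stay on the periodic process. For large $T$ this process is admissible, and $|v|\le\varepsilon$.

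The transfer takes a time independent of $T$. Since $\omega$ is monotone, a bounded periodic function of mean zero contributes $O(\omega(T))$ to an integral against $\omega$ over $[T,\infty)$. Using also $(x_*,u_*)\to(\bar x,\bar u)$, we obtain

$$J(x,u)-J_*-c\int_0^\infty\omega|y|^2dt=-\eta\,\Omega(T)+O(\omega(T))+o(\Omega(T)).$$

Since $\omega=o(\Omega)$, this is negative for large $T$, which contradicts (2.4). ■

### 4.2 The proof of the sufficient conditions

Suppose that the conditions in Theorem 4.1(b) hold and that quadratic growth fails. Take processes as in (3.14).

**The limit measure.** By (2.5) there are $\tau_k\to\infty$ with $\max_{[0,2\tau_k]}|y_k|\to0$. Define measures on $X\setminus\{\bar x\}$ by

$$\int\phi\,d\mu_k=\frac1{N_k}\int_{\tau_k}^\infty\omega(t)\phi(x_k(t))\,dt .$$

We have $x_k-\bar x=y_k+o(1)$ uniformly on $[\tau_k,\infty)$. Hence $\mu_k(\{|x-\bar x|\ge r\})\le4/r^2$ for each $r>0$ and all large $k$. A subsequence converges vaguely to a measure $\mu$ with $\int|x-\bar x|^2d\mu\le1$.

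To prove invariance, let $\phi$ be continuous on $X$ and zero near $\bar x$, and let $s\ge0$. The difference $\phi(\psi_sx_k(t))-\phi(x_k(t+s))$ tends to zero uniformly for $t\ge\tau_k$. For large $k$ it vanishes whenever $x_k(t)$ lies in a fixed small neighbourhood of $\bar x$. Moreover, $\phi(x_k(t))=0$ on $[\tau_k,2\tau_k]$ for large $k$, and $\omega(t-s)/\omega(t)\to1$. A shift of the integration variable now gives $\int\phi\circ\psi_s\,d\mu=\int\phi\,d\mu$.

To locate the support, let $a\in\operatorname{supp}\mu$. Then $x_k(t_k)\to a$ for suitable $t_k\ge\tau_k$. Given $\theta>0$, there is $t_\theta$ such that, for large $k$,

$$|x_k(t+1)-\psi_1x_k(t)|\le\theta/2\quad(t\ge t_\theta),\qquad|x_k(t)-\bar x|\le\theta\quad(t_\theta\le t\le t_\theta+1).$$

Choose an integer $j$ with $t_k-j\in[t_\theta,t_\theta+1]$. For large $k$, the points $\bar x,\,x_k(t_k-j),\dots,x_k(t_k-1),\,a$ form a $\theta$-chain. Thus $a\in\mathcal R$. We conclude that either $\mu=0$ or $\mu\in\mathscr M$.

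**The time spent near the extremal.** Fix $r\in(0,\delta_0/2)$ and let $k\ge1/r$. For a level $\lambda\in[r,2r]$, the set $O=\{t\ge0:|y_k(t)|<\lambda\}$ is a countable union of intervals. Summing (3.13) over them gives

$$\int_O\mathcal E_k\,dt\ge c_0\int_O\omega\,(|y_k|^2+|v_k|^2)\,dt-Cr^2\sum_{t:\,|y_k(t)|=\lambda}\omega(t).\tag{4.2}$$

On the set $Z_k=\{t:r\le|y_k(t)|\le2r\}$ we have $|\dot y_k|\le Cr$. The one-dimensional area formula for the Lipschitz function $|y_k|$ gives

$$\int_r^{2r}\sum_{t:\,|y_k(t)|=\lambda}\omega(t)\,d\lambda=\int_{Z_k}\omega\,\Big|\frac{d}{dt}|y_k|\Big|\,dt\le Cr\int_{Z_k}\omega\,dt.$$

We can therefore choose $\lambda=\lambda_k$ so that the term subtracted in (4.2) is at most $C\int_{Z_k}\omega|y_k|^2dt$.

**Passage to the limit.** For large $k$, the complement $O^c$ lies in $[\tau_k,\infty)$, and $\int_{O^c}\omega\,dt\le N_k/r^2$. Uniformly on $O^c$ we have

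$$\mathcal E_k/\omega=\ell(x_k,\bar u)+o(1),\qquad |y_k|^2+|v_k|^2=|x_k-\bar x|^2+o(1).$$

So (3.14) and (4.2) imply

$$o(1)\ge c_0+\frac1{N_k}\int_{O^c}\omega\,\big(\ell(x_k,\bar u)-c_0|x_k-\bar x|^2\big)dt-\frac C{N_k}\int_{Z_k}\omega|y_k|^2dt .$$

Let $\chi_r:X\to[0,1]$ be continuous, equal to $0$ for $|x-\bar x|\le3r$ and equal to $1$ for $|x-\bar x|\ge4r$. On $[\tau_k,\infty)$, the indicator of $O^c$ differs from $\chi_r(x_k)$ only when $x_k$ lies in the shell $r/2\le|x-\bar x|\le4r$. On $Z_k$ the point $x_k$ also lies in this shell. Letting $k\to\infty$ gives

$$0\ge c_0+\int\chi_r\,\big(\ell(x,\bar u)-c_0|x-\bar x|^2\big)d\mu-C\int_{|x-\bar x|\le4r}|x-\bar x|^2d\mu,$$

with $C$ independent of $r$. As $r\to0$, we obtain

$$0\ge E(\mu)+c_0\Big(1-\int|x-\bar x|^2d\mu\Big).$$

If $\mu=0$, the right side equals $c_0>0$. If $\mu\in\mathscr M$, it is at least $E(\mu)>0$. Both cases are impossible, and Theorem 4.1 is proved. ■

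## 5 Remarks

Tauchnitz [15, Section 5] observes that a state constraint can affect the solution even if it is active only at infinity. For weak local minima, a constraint can matter without being active even there.

Add constraints $g_j(x(t))\le0$, with continuous $g_j$, that are satisfied by $x_*$. The proofs in Sections 3.3 and 4.2 use only limits of the competing trajectories. The sufficient conditions therefore remain valid if $E>0$ is required only for orbits and measures in the set $\{g_j\le0\text{ for all }j\}$. In Example 3.4, the constraint $|x|\le1/2$ excludes every escape orbit. It makes the zero process a weak local minimum for all $\alpha$, although this process keeps a fixed distance from the boundary.

Some cases remain outside the results. As in the classical theory, the borderline cases $\sigma=0$ and $E=0$ exclude quadratic growth but do not decide minimality. Assumption (A₂) fails if the control rests at a vertex of $U$ and $2\beta\ge\varrho$. Unbounded trajectories and necessary conditions under state constraints are not treated, nor are nonconvergent processes when $\varrho=0$.

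## A Auxiliary results

**Lemma A.1.** *Fix $b_1\in(b,\varrho/2)$. There are $\kappa>0$ and $r_0\in(0,\gamma]$ such that the following hold.*

*(a) For $t\ge s>0$ we have $\omega(t)e^{2b_1(t-s)}\le Ce^{-2\kappa(t-s)}\omega(s)$. If $\varrho>0$, then $\omega(t)\le Ce^{-\varrho(t-s)/2}\omega(s)$ and $\Omega\le C\omega$. If $\varrho=0$, then $\omega(t)=o(\Omega(t))$.*

*(b) If $\dot d=A_Kd+h$ on $[S,T]$, where $T\le\infty$, then*

$$\int_S^T\omega|d|^2dt+\sup_{(S,T)}\omega|d|^2\le C\Big(\omega(S)|d(S)|^2+\int_S^T\omega|h|^2dt\Big).$$

*For $S=0$ we assume $d(0)=0$ and omit the first term on the right.*

*(c) Let $\zeta$ be a trajectory of $u_*$, and let $x$ be driven by $u=u_*+K(x-\zeta)$. On any interval on which $|\zeta-x_*|\le r_0$ and $|x-\zeta|\le r_0$, we have*

$$|x(t)-\zeta(t)|\le Me^{b_1(t-s)}|x(s)-\zeta(s)|\qquad(t\ge s).$$

**Proof.** (a) If $\varrho>0$, choose $\varrho'$ with $\max\{2b_1,\varrho/2\}<\varrho'<\varrho$. If $\varrho=0$, put $\varrho'=0$. In both cases $\omega(t+1)\le e^{-\varrho'}\omega(t)$ for large $t$. With monotonicity this gives $\omega(t)\le Ce^{-\varrho'(t-s)}\omega(s)$, and we take $2\kappa=\varrho'-2b_1$. For $\varrho=0$ and every $R>0$ we have $\Omega(t)/\omega(t)\ge R\,\omega(t+R)/\omega(t)\to R$.

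(b) By (a), $\sqrt{\omega(t)}\,\|\Phi(t,s)\|\le Ce^{-\kappa(t-s)}\sqrt{\omega(s)}$. The claim follows from variation of constants and Young's convolution inequality.

(c) Take $r_0$ with $r_0\|K\|_{L_\infty}\le\gamma$. The difference $d=x-\zeta$ satisfies $|\dot d-A_Kd|\le Cr_0|d|$. Variation of constants and Gronwall's inequality give the estimate with exponent $b+CMr_0$. This is at most $b_1$ for small $r_0$. ■

**Lemma A.2** (cf. [1]). *Let $\varrho>0$. Every sequence $T_k\to\infty$ has a subsequence that defines a limit system, with $\hat\varphi$ and $\hat e$ bounded and Lipschitz in $x$.*

*Along such a subsequence, let $x_k$ be trajectories in $X$ on $[T_k-S,\infty)$ whose controls satisfy $\|u_k-u_*\|_{L_\infty}\to0$. Then the translates $x_k(T_k+\cdot)$ are relatively compact for locally uniform convergence. If they converge to $\xi$, then $\dot\xi=\hat\varphi(s,\xi)$ and*

$$\frac1{\omega(T_k)}\int_{T_k-S}^\infty\mathcal E(t,x_k,u_k)\,dt\to\int_{-S}^\infty e^{-\varrho s}\hat e(s,\xi(s))\,ds.$$

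**Proof.** All the trajectories share a Lipschitz constant, so the Arzelà–Ascoli theorem applies. A diagonal argument gives the weak\* limits for $x$ in a countable dense subset of $X$. The bounds and the Lipschitz inequalities pass to these limits almost everywhere, so the limits extend to all $x\in X$.

The convergence $\varphi(T_k+\cdot,\xi(\cdot),u_*(T_k+\cdot))\rightharpoonup\hat\varphi(\cdot,\xi(\cdot))$ holds for step functions $\xi$. By uniform approximation it holds for continuous $\xi$. The same is true for $e$. By Lipschitz continuity we may replace $\xi$ by $x_k(T_k+\cdot)$ and $u_*$ by $u_k$. This yields the limit equation.

Finally, $\omega(T_k+s)/\omega(T_k)\to e^{-\varrho s}$ in $L_1(-S,\infty)$, by (A₀) and Lemma A.1(a). This yields the convergence of the integrals. ■

**Lemma A.3.** *Let $\varrho\ge0$, let $f$ and $\varphi$ be independent of $t$, and let the extremal $(x_*,u_*)$ converge to $(\bar x,\bar u)$. Denote evaluation at this point by a bar. Then $p(t)/\omega(t)$ converges to a vector $\bar q$ with*

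$$\bar A^T\bar q-\bar f_x=\varrho\bar q,\qquad\langle\bar B^T\bar q-\bar f_u,u-\bar u\rangle\le0\quad(u\in U).$$

*Moreover, $\mathcal E/\omega$ converges uniformly to the function $\ell$ in (3.7).*

**Proof.** For any $T_k\to\infty$, the functions $p(T_k+\cdot)/\omega(T_k)$ are locally bounded and equicontinuous. Every limit $\hat p$ satisfies, on $\mathbb R$ and for all $u\in\overline U$,

$$|\hat p|\le Ce^{-\varrho s},\qquad\dot{\hat p}=-\bar A^T\hat p+e^{-\varrho s}\bar f_x,\qquad\langle\bar B^T\hat p-e^{-\varrho s}\bar f_u,u-\bar u\rangle\le0.\tag{A.1}$$

Fix a weak\* limit $\hat K$ of translates $K(T_k+\cdot)$. The corresponding transition matrices converge, so that of $\bar A+\bar B\hat K$ obeys the bound in (A₂). By convexity, $\bar u\pm\hat K(s)y\in\overline U$ for $|y|\le\gamma$ and almost all $s$. Hence every solution of (A.1) satisfies $\hat K^T(\bar B^T\hat p-e^{-\varrho s}\bar f_u)=0$.

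The difference $d$ of two solutions of (A.1) therefore solves $\dot d=-(\bar A+\bar B\hat K)^Td$. This gives $|d(s)|\le Ce^{b(t-s)}e^{-\varrho t}$ for all $t\ge s$. Since $b<\varrho$, we get $d=0$.

Thus (A.1) has exactly one solution. For every $h$, the function $e^{\varrho h}\hat p(\cdot+h)$ is also a solution, so $\hat p(s)=e^{-\varrho s}\bar q$. This proves the convergence of $p/\omega$ and the two relations. The last assertion follows from $\dot p=-H_x[t]$ and $\varphi(\bar x,\bar u)=0$. ■
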